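# Controlled Persistent Rewards: Learning a Markov Decision Process in Little More Than the Time of One Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with persistent reward, the reward of a pull arrives over $H$ time instants. The central question is how much an agent gains by using this reward before it is complete. We answer the question when the agent can also act at each of those instants. Every user follows an unknown Markov decision process with $S$ observed states, $A$ actions and $H$ steps, and $n$ new users arrive at each instant.

We give a model-free exploration rule that, for any $\eta\in(0,1]$, collects in $(1+\eta)H$ instants enough data to plan $\varepsilon$-optimally for every reward function, provided that $n\ge (SAH)^{O(1/\eta)}\varepsilon^{-2}$ up to logarithms. An exponent of order $1/\eta$ is necessary. Policies that learn only from terminated episodes, or that fix a user's plan on arrival, need $\Omega(H^2/\log(nH))$ instants.

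Over $K$ users we obtain regret $\tilde O(\sqrt{H^3SAK})+O(nH^2)$, plus a term $\mathrm{poly}(S,A,H)\,\tilde O(K^{3/8})$. The first two terms are unavoidable once $K\ge\max\{SAH,nH\}$. For $K\ge nH^2$, the two restricted classes of policies suffer $\Omega(nH^3/\log K)$.

## 1 Introduction

A streaming service does not finish serving one subscriber before it admits the next. At any moment it has users at every stage of their contracts, and the same holds for patients under a long therapy. The Multi-Armed Bandit with Persistent Reward (MAB-PR) of Agostini (2021) models this situation. Each pull opens a *bucket* of $T_{\max}$ *bins*, which are revealed one per instant. That work asks what is gained by reading buckets that have not yet terminated, and it aims at an improvement by a factor $T_{\max}$.

When the only decision is the initial pull, a large gain requires assumptions on the bins, since the early ones may carry no information. In many applications, however, the agent also chooses the next song, dose or monthly offer. Partial information then has a second use: what happens to one user now can change the action given to the next user one instant later.

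We show that this second use saves a factor $H=T_{\max}$ in the cost of waiting, up to a logarithm. The result holds for finite Markov models with observed states, and it needs no assumption on how the reward is spread over time.

| Policies | Instants needed to learn, with $n$ polynomial | Waiting term of the regret |
|---|---|---|
| Terminated buckets only, or plan fixed on arrival | $\Omega(H^2/\log(nH))$ | $\Omega(nH^3/\log K)$ and $O(nH^3)$ |
| Unrestricted | $(1+\eta)H$, for any fixed $\eta>0$ | $\Theta(nH^2)$ |

*Table 1: Summary of Theorems 2–5, which give the precise conditions.*

The difficulty is that a user cannot be copied or sent back. The best route to a deep state may depend on transitions that are discovered only after the user has made its early choices. One can spread the users over routes to all known states and redirect them after each discovery, but each redirection may waste a factor $S$ of them.

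Our rule does not compute routes. Every state-action pair issues one unit of demand per cohort of users. The users who arrive at a state pass its demand back to the action that brought them there, and later users choose actions in proportion to demand. The resulting prices need not converge. Their *geometric means* over time nevertheless satisfy a Bellman inequality, which is enough to guarantee exploration.

### 1.1 Paper Structure

- Section 2 collects standard tools and reviews related work.
- Section 3 defines the problem and the performance measures.
- Section 4 presents the two algorithms and their guarantees.
- Section 5 proves the lower bounds.
- Section 6 draws conclusions.

## 2 Preliminaries

### 2.1 Standard Inequalities

Let $L\ge1$. We use the following forms of the Chernoff, Bernstein and Hoeffding bounds.

**(C1)** If $X$ is binomial with mean $\mu$ and $\theta\in(0,1)$, then $X\ge(1-\theta)\mu-L/(2\theta)$ with probability at least $1-e^{-L}$.

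**(C2)** The mean of $k$ i.i.d. variables in $[0,B]$ with variance $\sigma^2$ is within $\sqrt{2\sigma^2L/k}+BL/k$ of its expectation with probability at least $1-2e^{-L}$.

**(C3)** The empirical law of $k$ i.i.d. samples on $S$ points is within $\sqrt{SL/k}$ of the true law in total variation with probability at least $1-e^{-L}$.

For a nonnegative sequence $x=(x^1,\dots,x^T)$, let $\mathrm{GM}(x)=(\prod_c x^c)^{1/T}$. Hölder's inequality gives
$$\mathrm{GM}(x+y)\ge \mathrm{GM}(x)+\mathrm{GM}(y).\tag{2.1}$$

### 2.2 Related Works

**Partial rewards in bandits.** The factor $T_{\max}$ in Agostini (2021) comes from McDiarmid's inequality, which requires independent bins. Romano et al. (2022) obtain gains under a smoothness and independence condition, and Zhang et al. (2025) under a Bayesian model in which early outcomes predict late ones. Without such conditions, treating the reward as delayed already gives a waiting term of order $nH^2$ (Lancewicki et al., 2021). The two-armed instance of Theorem 5(ii) shows that this cannot be improved.

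**Delayed and batched reinforcement learning.** Waiting for termination amounts to a delay of about $nH$ episodes. The delay terms of Howson et al. (2023) grow with $S$ and $A$. Yang et al. (2023) pay one delay for each batch of a batched algorithm. Near-optimal regret is attainable with about $H$ batches, and nearly as many are necessary (Zhang et al., 2022; see also Huang et al., 2022; Qiao et al., 2022). This route takes about $H^2$ instants and gives a waiting term $\tilde O(nH^3)$. To our knowledge, these are the best previous bounds with no polynomial dependence on $S$ and $A$.

**Concurrent users.** Silver et al. (2013) study overlapping customer interactions and show experimentally the benefit of learning from incomplete ones. The guarantees of Guo and Brunskill (2015) and Bai et al. (2019) for concurrent learners involve a number of rounds that grows with $S$ and $A$, however many users are available.

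**Borrowed ideas.** Passing payments backward recalls the bucket brigade of Holland (1985). Our update is also related to expectation-maximization for control (Dayan and Hinton, 1997) and to proportional response in markets (Wu and Zhang, 2007). The coverage objective comes from reward-free exploration (Jin et al., 2020; Amortila et al., 2024).

For regret, we follow Zhang et al. (2022) in using two exploration stages and a multiplicatively accurate model. We combine these with a logarithmic barrier on occupancies (Levy et al., 2023), the induction of Simchi-Levi and Xu (2022), and a total-variance argument (Azar et al., 2017). The lower bounds adapt the usual combination lock and the construction of Domingues et al. (2021). The main new ingredient is Theorem 1.

## 3 Problem Formulation

### 3.1 The Controlled Persistent Reward Problem

There are $S$ states, $A\ge2$ actions and $H\ge2$ steps. A *site* is a triple $z=(h,s,a)$ of a step, a state and an action. The number of sites is $D=SAH$.

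At each instant $t=1,\dots,N$, the environment opens $n$ buckets in a fixed state $s_1$, so there are $K=nN$ buckets in total. A bucket opened at $t$ plays step $h$ at instant $t+h-1$. If it is in state $s$ and receives action $a$, it yields the reward $r(z)\in[0,1]$ and moves to a state drawn independently from an unknown law $P(\cdot\mid z)$. The new state is observed at the end of the instant.

We take $r$ to be known. An unknown random reward can be replaced by a Bernoulli variable with the same mean and stored in the next state. This doubles $S$ and adds one step.

**Example 1 (MAB-PR).** Let $n=1$, and let only the first action matter. Let the state record that action and whether payments are still to start, under way or finished. This is MAB-PR with tight persistency, Bernoulli bins and a known price for each arm.

**Example 2 (Subscription with monthly offers).** Each month $n$ users sign a contract of $H$ months. The state is a user's level of engagement, and the action is the offer made to that user in the current month.

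An unrestricted *policy* may use everything observed so far. We compare it with two restricted classes.

**Definition 1 (Terminated-bucket policy).** The action given to a bucket depends only on that bucket's own past, on the buckets already terminated, and on the policy's random seed.

**Definition 2 (Committed policy).** The action given to a bucket depends only on that bucket's own past, on what was observed before it was opened, and on the seed.

### 3.2 Performance Measures

A *plan* $\pi$ is a family of action distributions $\pi_h(\cdot\mid s)$. We write $d^\pi(z)$ for the probability that it visits $z$, and $d^\pi_h(s)$ for the probability that it is in state $s$ at step $h$. Its expected total reward is $V^\pi$, and $V^*=\max_\pi V^\pi$. The plan is *$\varepsilon$-optimal* if $V^*-V^\pi\le\varepsilon$.

With the usual optimal value functions, the gap of a site is $\Delta(h,s,a)=V_h^*(s)-Q_h^*(s,a)$, and
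$$V^*-V^\pi=\sum_z d^\pi(z)\Delta(z).$$

**Definition 3 (Regret).** The regret $\mathfrak R$ of a policy is $KV^*$ minus the expected total reward of the $K$ buckets, each run to termination.

## 4 Novel Algorithms

### 4.1 PR-BW-Cover

PR-BW-Cover (Persistent Reward, Bin-Wise, Cover) is an exploration rule. It receives a nonempty set of *allowed* actions for each pair $(h,s)$. It uses $T$ consecutive *cohorts* of $b$ buckets each, where $b$ is a multiple of $n$.

Each allowed site has a *demand* $W^c(z)$ for cohort $c$. Put $W_h^c(s)=\sum_aW^c(h,s,a)$. The counts of cohort $c$ are as follows:

- $U_h^c(s)$ buckets are in state $s$ at step $h$;
- $U^c(z)$ buckets visit $z$;
- $U^c(z,s')$ buckets move from $z$ to $s'$.

With $m=SHL$, the plan and the *prices* of cohort $c$ are
$$\pi^c_h(a\mid s)=\frac{W^c(h,s,a)}{W_h^c(s)},\qquad q_h^c(s)=\min\Big\{\frac1m,\frac{W_h^c(s)}{U_h^c(s)}\Big\},\qquad q^c_{H+1}=0 .$$
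An empty state has price $1/m$. For $z=(h,s,a)$, the update is
$$W^{c+1}(z)=1+\pi_h^c(a\mid s)\big(W_h^c(s)-U_h^c(s)q_h^c(s)\big)+\sum_{s'}U^c(z,s')\,q_{h+1}^c(s').\tag{4.1}$$
The three terms are new demand, demand that no bucket collected, and demand passed back from the next step.

**Algorithm 1** PR-BW-Cover

```
Require: cohorts T, cohort size b, parameter L, allowed actions
1: W^1(z) ← 1 for every allowed site z                     ▷ init phase
2: for each instant, until cohort T has terminated do      ▷ loop phase
3:    each open bucket of a cohort c ≤ T draws its action from π^c
4:    for h = H, ..., 1 do                                 ▷ update phase
5:       if a cohort c has just completed step h then
6:          compute W^{c+1} at step h by (4.1)
```

The rule never waits between cohorts. Let $j=b/n$. Cohort $c$ completes step $h$ at instant $cj+h-1$, and cohort $c+1$ first plays that step at instant $cj+h$. The update also needs $W^c$ at step $h+1$. This is computed at instant $(c-1)j+h\le cj+h-1$, and in case of equality line 4 computes it first. The whole run lasts $Tb/n+H-1$ instants.

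The plan $\pi^c$ depends only on earlier cohorts. In probabilistic arguments we may therefore generate the cohorts one after another.

#### PR-BW-Cover Theoretical Analysis

Let $U(z)=\sum_{c\le T}U^c(z)$, define $U(z,s')$ likewise, and set
$$\Gamma=8D\,(2DT)^{H/T}.$$

**Theorem 1.** *Let $L\ge1$. With probability at least $1-2DSTe^{-L}$, for every plan $\pi$ that uses allowed actions and every step $h$,*
$$\sum_{s,a}\frac{d^\pi(h,s,a)}{U(h,s,a)+mT}\le\frac{\Gamma}{bT}.\tag{4.2}$$

**Proof of Theorem 1.**

*Step 1: conservation of demand.* The last two terms of (4.1) are nonnegative, so $W^c(z)\ge1$. Put
$$B^c=\sum_zW^c(z),\qquad F_h^c=\sum_sU_h^c(s)q_h^c(s).$$
Summing (4.1) over all allowed sites gives
$$B^{c+1}\le D+B^c+\sum_h(F_{h+1}^c-F_h^c)=D+B^c-b\,q_1^c(s_1).$$
Since $B^1\le D$, we obtain $B^{T+1}+b\sum_cq_1^c(s_1)\le2DT$. In particular,
$$W^{T+1}(z)\le2DT,\qquad \frac1T\sum_{c=1}^Tq_1^c(s_1)\le\frac{2D}{b}.\tag{4.3}$$

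*Step 2: a one-step inequality.* Fix $c$ and an allowed site $z=(h,s,a)$. Abbreviate $W=W_h^c(s)$, $u=U_h^c(s)$, $q=q_h^c(s)$ and $\alpha=\pi_h^c(a\mid s)$, and let $\theta=1/(2H)$.

Given the earlier cohorts and the first $h-1$ steps of cohort $c$, the counts $U^c(z,s')$ and $U^c(z)$ are binomial. By (C1) and a union bound, with the stated probability,
$$U^c(z,s')\ge(1-\theta)u\alpha P(s'\mid z)-HL,\qquad U^c(z)\ge \frac{u\alpha}2-L\tag{4.4}$$
for all $c,z,s'$. The rest of the proof is deterministic on this event.

Let $p=\sum_{s'}P(s'\mid z)q_{h+1}^c(s')$. Prices are at most $1/m=1/(SHL)$, so the last sum in (4.1) is at least $(1-\theta)u\alpha p-1$.

By the definition of $q$, either $W-uq=0$ or $q=1/m\ge p$. In both cases $W-uq\ge(W-uq)p/q$. Therefore
$$W^{c+1}(z)\ge(1-\theta)\,\alpha p\Big(\frac Wq-u+u\Big)=(1-\theta)\,W^c(z)\,\frac pq .$$
Equivalently,
$$q_h^c(s)\,\frac{W^{c+1}(z)}{W^c(z)}\ge(1-\theta)\sum_{s'}P(s'\mid z)\,q_{h+1}^c(s').\tag{4.5}$$

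*Step 3: geometric means.* Let $\bar q_h(s)$ be the geometric mean of $q^c_h(s)$ over $c\le T$. Take geometric means in (4.5). On the left, the demand ratios telescope and (4.3) bounds their product. On the right, we use (2.1). For **every** allowed action $a$ we get
$$(2DT)^{1/T}\,\bar q_h(s)\ge(1-\theta)\sum_{s'}P(s'\mid h,s,a)\,\bar q_{h+1}(s').$$
Iterate this inequality along $\pi$. We have $(1-\theta)^H\ge1/2$, and $\bar q_1(s_1)\le2D/b$ by (4.3) and the AM–GM inequality. Hence
$$\sum_sd_h^\pi(s)\,\bar q_h(s)\le\frac{4D(2DT)^{H/T}}{b}=\frac{\Gamma}{2b}.\tag{4.6}$$

*Step 4: from prices to counts.* In the notation of Step 2, $W^c(z)\ge1$ gives $u/W\le u\alpha$. By (4.4) and $m\ge2L$,
$$\frac1{q_h^c(s)}\le m+u\alpha\le2\big(m+U^c(z)\big).$$
AM–GM now gives $\bar q_h(s)\ge T/\big(2(U(z)+mT)\big)$ for each allowed $z=(h,s,a)$. Substituting in (4.6) proves (4.2). ∎

Let $\hat P(s'\mid z)=U(z,s')/U(z)$ be the empirical model, defined arbitrarily at unvisited sites.

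**Theorem 2.** *Run PR-BW-Cover with all actions allowed, $b=n$ and $L=\ln(3DSnT/\delta)$, where $\delta\in(0,1)$. It stops after $T+H-1$ instants. Suppose that*
$$n\ge 8SH^5\,\Gamma L/\varepsilon^2 .$$
*Then, with probability at least $1-\delta$, simultaneously for all reward functions with values in $[0,1]$, every plan that is optimal in $\hat P$ is $\varepsilon$-optimal in $P$.*

For $\eta\in(0,1]$ and $T=\lceil\eta H\rceil$, the run lasts at most $(1+\eta)H$ instants and $\Gamma=(SAH)^{O(1/\eta)}$.

**Proof of Theorem 2.** We argue for a general $b$, which will be needed later. The outcomes observed at $z$ are the first $U(z)$ terms of an i.i.d. sequence. Apply (C3) to every site and every $k\le bT$, at a total failure probability of at most $DbTe^{-L}$.

We use the elementary bound
$$\min\{1,x/k\}\le\frac{x+y}{k+y}\qquad(x,y>0,\ k\ge0).\tag{4.7}$$
It shows that the total variation error $v(z)$ of $\hat P(\cdot\mid z)$ satisfies $v(z)^2\le2mT/(U(z)+mT)$.

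Couple the trajectories of a plan $\pi$ under $P$ and $\hat P$ step by step. By Cauchy–Schwarz and (4.2), their laws differ in total variation by at most
$$\sum_zd^\pi(z)v(z)\le\Big(H\sum_zd^\pi(z)v(z)^2\Big)^{1/2}\le\tau(b):=\sqrt{\frac{2H^2m\Gamma}{b}}.\tag{4.8}$$
Every plan is thus evaluated within $H\tau(n)$, and the assumption on $n$ gives $2H\tau(n)\le\varepsilon$. The two failure probabilities sum to at most $\delta$. ∎

### 4.2 PR-BW-Control

PR-BW-Control minimizes regret. It runs PR-BW-Cover once to discard clearly bad actions. It runs it again, at a smaller cost per bucket, to obtain a multiplicatively accurate model. It then refines the gaps in phases of growing length. Throughout, $T=H$ and $L=2\ln(5DK)$.

**Algorithm 2** PR-BW-Control

**Stage 1.** Run PR-BW-Cover with all actions and $b_1=n\lceil K^{1/2}/(nH)\rceil$. In the empirical model, compute the gaps $\hat\Delta$ and the largest probability $\hat\rho(h,s)$ of reaching each pair $(h,s)$. Allow action $a$ at $(h,s)$ if
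$$\hat\rho(h,s)\,\hat\Delta(h,s,a)\le4H\tau(b_1).$$

**Stage 2.** Run PR-BW-Cover on the allowed actions with $b_2=n\lceil K^{5/8}/(nH)\rceil$. Call a transition $(z,s')$ *kept* if $U(z,s')\ge12H^2L$ in this run. Let $\tilde P$ equal the empirical model on kept transitions and zero elsewhere. Let $\tilde d^\pi$ denote the visit probabilities in $\tilde P$, and let $\mathcal Z$ be the set of allowed sites reachable in $\tilde P$.

From now on, a bucket that makes a transition that is not kept is *lost*. We record it as entering a sink of value zero and ignore its later data.

**Stage 3.** Set $\Delta_1=0$. For $k=1,2,\dots$, let
$$\varepsilon_k=2^{1-k}H,\qquad M_k=\lceil2\cdot10^5H^2DL/\varepsilon_k^2\rceil,$$
and proceed as follows.

1. Choose the allowed plan $\pi_k$ that minimizes
$$\sum_{z\in\mathcal Z}\tilde d^\pi(z)\Delta_k(z)-\frac{\varepsilon_k}{D}\sum_{z\in\mathcal Z}\ln\tilde d^\pi(z).$$
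This is a convex program over the polytope of visit probabilities. Write $\tilde d_k=\tilde d^{\pi_k}$.
2. Give $\pi_k$ to every new bucket until the first $M_k$ of them have terminated.
3. If $M_k\tilde d_k(z)\ge24L$, estimate the transition law at $z$ from the first $\lfloor M_k\tilde d_k(z)/6\rfloor$ visits by those $M_k$ buckets. Otherwise, or if there are too few visits, let $z$ lead to the sink.
4. Let $\Delta_{k+1}$ be the gaps of this estimated model, restricted to allowed actions.

Buckets opened while the last cohort of Stage 1 or 2 is finishing follow any fixed plan.

#### PR-BW-Control Theoretical Analysis

**Theorem 3.** *For all $S,A,H,n,N$, the regret of PR-BW-Control is at most*
$$C\Big(\sqrt{H^3SAKL}+nH^2+S^3A^2H^7L\,K^{3/8}\Big),$$
*where $C$ is a universal constant. If the algorithm waits for each cohort to terminate before starting the next, it is both committed and terminated-bucket, and the same bound holds with $nH^3$ in place of $nH^2$.*

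The third term is dominated by the first once $K$ exceeds a fixed polynomial in $S,A,H$.

**Proof of Theorem 3.** Each bucket follows a plan determined by earlier buckets, so it suffices to sum the suboptimalities of these plans. The concentration events used below fail with total probability at most $13D^2Ke^{-L}\le1/K$. Their failure contributes at most $H$ to the regret, and we assume from now on that they hold.

Here $\Gamma=16D^2H$. Put $X=Hm\Gamma=16S^3A^2H^5L$.

*Step 1: cost of the first two stages.* At most $\sqrt K+2nH$ buckets are opened in Stage 1, so its regret is at most $H\sqrt K+2nH^2$. Inequality (4.8) holds with
$$\tau=\tau(b_1)\le H\sqrt{2X}\,K^{-1/4}.$$

Consider a plan that reaches $(h,s)$ with probability $\hat\rho=\hat\rho(h,s)$ in $\hat P$, plays $a$ there, and then follows an arbitrary plan $\pi'$. Its probabilities of reaching $(h,s)$ in the two models differ by at most $\tau$. The expected rewards that it collects from $(h,s)$ onward differ by at most $H\tau$. Hence
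$$\hat\rho\,\big|Q_h^{\pi'}(s,a)-\hat Q_h^{\pi'}(s,a)\big|\le2H\tau .$$
Maximizing over $\pi'$ and over actions gives $\hat\rho\,|\Delta-\hat\Delta|\le4H\tau$ at every site. In particular, all optimal actions are allowed.

Every plan has $d_h^\pi(s)\le\hat\rho+\tau$, so each allowed action satisfies $d^\pi_h(s)\Delta(h,s,a)\le9H\tau$. Every allowed plan is therefore $9SH^2\tau$-optimal. The regret of Stage 2 is at most
$$9SH^2\tau K^{5/8}+2nH^2=O\big(H^2XK^{3/8}+nH^2\big).$$

*Step 2: accuracy of $\tilde P$.* For the data of Stage 2, let $x=U(z,s')$ and $y=U(z)P(s'\mid z)$. Applying (C2) to every transition and every sample size gives
$$|x-y|\le\sqrt{2yL}+L\le\frac y{4H}+3HL .$$
For a kept transition this implies $|x-y|\le(x+y)/(4H)$, so $x/y\in[e^{-1/H},e^{1/H}]$. For any other transition it implies $y\le16H^2L$.

By (4.7), a bucket at $z$ is lost with probability at most $17mH/(U(z)+mH)$. By (4.2), an allowed plan loses its bucket with probability at most
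$$\varepsilon_0=17X/b_2\le17HXK^{-5/8}.$$

Let $P^\circ$ be the true model restricted to allowed actions, with lost buckets sent to the sink. Rewards are nonnegative and an optimal plan is allowed. The suboptimality of an allowed plan in $P$ thus exceeds its suboptimality in $P^\circ$ by at most $H\varepsilon_0$. Over $K$ buckets this costs at most $17H^2XK^{3/8}$.

For the rest of the proof, plans are allowed, and $d^\pi$, $V^\pi$ and $V^*$ refer to $P^\circ$. Comparing trajectory probabilities gives
$$e^{-1}d^\pi\le\tilde d^\pi\le e\,d^\pi .\tag{4.9}$$

*Step 3: the plan of phase $k$.* Define
$$G(\pi)=V^*-V^\pi,\qquad G_k(\pi)=\sum_zd^\pi(z)\Delta_k(z).$$
First-order optimality of $\tilde d_k$ gives, for every $\pi$,
$$\langle\tilde d_k,\Delta_k\rangle+\frac{\varepsilon_k}D\sum_{z\in\mathcal Z}\frac{\tilde d^\pi(z)}{\tilde d_k(z)}\le\langle\tilde d^\pi,\Delta_k\rangle+\varepsilon_k .$$
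Some plan uses only sites with $\Delta_k=0$. Together with (4.9), this yields
$$G_k(\pi_k)\le e\,\varepsilon_k,\qquad\sum_{z\in\mathcal Z}\frac{d^\pi(z)}{\tilde d_k(z)}\le e^2D\Big(1+\frac{G_k(\pi)}{\varepsilon_k}\Big).\tag{4.10}$$

*Step 4: estimation error in phase $k$.* Let $\hat P$ now denote the model estimated in phase $k$, and let $\hat V_h\in[0,H]$ be its optimal value functions.

If $M_k\tilde d_k(z)\ge24L$, the number of visits to $z$ is binomial with mean at least $M_k\tilde d_k(z)/e\ge8L$. By (C1) with $\theta=1/4$, it is at least half its mean. The required samples therefore exist, and their number is at least $M_k\tilde d_k(z)/8$.

Generate the outcomes of the phase from independent i.i.d. sequences, one for each site. The numbers of samples used are fixed before the phase begins. Define the estimate directly from these sequences; it agrees with the algorithm's estimate whenever the samples exist. Then $\hat V_{h+1}$ is independent of the sequences at step $h$, so (C2) applies to
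$$\xi(z)=\sum_{s'}\big(P^\circ-\hat P\big)(s'\mid z)\,\hat V_{h+1}(s').$$

Let $\sigma^2(z)$ be the variance of $\hat V_{h+1}$ under $P^\circ(\cdot\mid z)$, and put $\ell(z)=L/(M_k\tilde d_k(z))$. For all $z\in\mathcal Z$ and $\theta\in(0,1]$,
$$|\xi(z)|\le4\sigma(z)\sqrt{\ell(z)}+24H\ell(z)\le\frac{\theta\sigma^2(z)}{4H}+\frac{40H\ell(z)}\theta .\tag{4.11}$$
At sites with $M_k\tilde d_k(z)<24L$, this holds because $|\xi|\le H\le24H\ell$.

The Bellman equation of $\hat P$ can be written as
$$\hat V_h(s)-(P^\circ\hat V_{h+1})(z)=r(z)+\Delta_{k+1}(z)-\xi(z).\tag{4.12}$$
Put $\Xi(\pi)=\sum_zd^\pi(z)|\xi(z)|$. Telescoping the second moments of $\hat V_h$ along $\pi$ and using (4.12),
$$\sum_zd^\pi(z)\sigma^2(z)\le\sum_zd^\pi(z)\Big(\hat V_h(s)^2-(P^\circ\hat V_{h+1})(z)^2\Big)\le2H\big(H+G_{k+1}(\pi)+\Xi(\pi)\big).$$
Sum (4.11) against $d^\pi$, insert this bound and (4.10), and move $\Xi(\pi)$ to the left:
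$$\Xi(\pi)\le\theta\big(H+G_{k+1}(\pi)\big)+\frac{80e^2HDL}{\theta M_k}\Big(1+\frac{G_k(\pi)}{\varepsilon_k}\Big).$$
With $\theta=\varepsilon_k/(16H)$ and our choice of $M_k$, this becomes
$$\Xi(\pi)\le\tfrac1{16}\big(2\varepsilon_k+G_k(\pi)+G_{k+1}(\pi)\big).\tag{4.13}$$

*Step 5: induction over phases.* We claim that, for every $\pi$,
$$G_k(\pi)\le2G(\pi)+\varepsilon_k,\qquad G(\pi)\le2G_k(\pi)+\varepsilon_k .\tag{4.14}$$
This holds for $k=1$, since $G_1=0$ and $\varepsilon_1=H$. Assume it for $k$. Summing (4.12) against $d^\pi$ gives
$$G_{k+1}(\pi)-G(\pi)=\hat V_1(s_1)-V^*+\sum_zd^\pi(z)\xi(z).\tag{4.15}$$
By (4.13) and (4.14),
$$16\,\Xi(\pi)\le3\varepsilon_k+2G(\pi)+G_{k+1}(\pi).$$

Apply (4.15) first to a plan with $G=0$ and then to a plan with $G_{k+1}=0$. This shows that $|\hat V_1(s_1)-V^*|\le3\varepsilon_k/16$. Consequently, for every $\pi$,
$$16\,|G_{k+1}(\pi)-G(\pi)|\le6\varepsilon_k+2G(\pi)+G_{k+1}(\pi).$$
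Thus $15G_{k+1}\le18G+6\varepsilon_k$ and $14G\le17G_{k+1}+6\varepsilon_k$, which imply (4.14) for $k+1$.

*Step 6: summation.* By (4.10) and (4.14), $G(\pi_k)\le7\varepsilon_k$. Phase $k$ contains at most $\min\{K,M_k\}+nH$ buckets. The regret of Stage 3 in $P^\circ$ is therefore at most
$$7\sum_k\varepsilon_k\min\{K,M_k\}+14nH^2=O\big(H\sqrt{DKL}+nH^2\big).$$
Adding Steps 1 and 2 proves the first claim.

If the algorithm waits after each of its $2H$ cohorts, at most $2nH^2$ further buckets are opened, and each costs at most $H$. Every plan is then computed from terminated buckets before it is assigned. This proves the second claim. ∎

## 5 Lower Bounds

We say that a policy *learns* if, on every instance, it returns a $1/4$-optimal plan with probability at least $2/3$.

A *lock* of length $\ell$ uses two states, good and dead, and a secret $(x_1,\dots,x_\ell)$ of independent uniform actions. Buckets start in the good state. At the $i$-th step of the lock, a good bucket *tests* position $i$, and it stays good only if it plays $x_i$. The dead state is absorbing, and states do not change outside the lock. Each step after the lock pays $1$ in the good state. There are no other rewards.

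Suppose the last position is untested with probability at least $3/4$. A returned plan gives probability above $1/2$ to at most one action at that position. It therefore loses at least $1/2$ with probability at least $3/8$, and the policy does not learn.

### 5.1 Time against Population

**Theorem 4.** *Let $S\ge2$. If any policy learns within $T+H-1$ instants, then*
$$n\ge\frac{A^{(H-1)/(T+1)-1}}{4(T+1)} .$$

**Proof of Theorem 4.** Place a lock on the first $H-1$ steps. Only buckets opened by instant $T+1$ can test its last position in time.

Call a test *blind* if its position was not tested at an earlier instant. Given the past, a blind test succeeds with probability $1/A$. Let $g=\lceil\log_A(4n(T+1))\rceil$. By a union bound, with probability at least $3/4$ none of these $n(T+1)$ buckets passes $g$ blind tests.

Let $u_j$ be the furthest position tested by the buckets opened up to instant $j$, with $u_0=0$. For buckets opened at $j$, all tests beyond $u_{j-1}$ are blind. On the event above, $u_j\le u_{j-1}+g$ for $j\le T+1$. Learning therefore requires $(T+1)g\ge H-1$, which gives the claim. ∎

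### 5.2 Regret and the Cost of Waiting

**Theorem 5.** *Let $S\ge3$, $H\ge6$ and $g=\lceil\log_A(4K)\rceil$. There is a universal $c>0$ such that:*

*(i) if $K\ge SAH$, every policy has $\mathfrak R\ge c\sqrt{H^3SAK}$ on some instance;*

*(ii) every policy has $\mathfrak R\ge c\,nH\min\{N,H\}$ on some instance;*

*(iii) every terminated-bucket or committed policy has $\mathfrak R\ge c\,nH\min\{N,H^2/g\}$ on some instance. If such a policy learns within $N$ instants, then $N\ge cH^2/g$.*

**Proof of Theorem 5.** Let $h_0=\lceil H/2\rceil$ and $H'=H-h_0$.

*(i)* Step 1 sends each bucket to one of $S'=S-2$ context states, uniformly at random. At steps $2,\dots,h_0$, one action keeps the context and the others are *exits*. Each context has $J=(A-1)(h_0-1)\ge2$ exits.

An exit leads to the good state with probability $1/2$ and to the dead state otherwise. In each context, one uniformly chosen exit has success probability $1/2+\epsilon$ instead. The good and dead states are absorbing, and the good state pays $1$ in each of the last $H'$ steps. Put $\mu=K/S'\ge J$ and $\epsilon=\sqrt{J/\mu}/12$.

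Condition on the contexts of all buckets, and let $K_s$ of them have context $s$. Compare with the instance in which $s$ has no special exit. The chain rule for relative entropy holds for any adaptive order of observations, and each use of the special exit contributes at most $4\epsilon^2$. By Pinsker's inequality and averaging over the special exit, its expected number of uses is at most
$$K_s/J+\epsilon K_s\sqrt{2K_s/J}.$$
Since $\mathbb E K_s^{3/2}\le2\mu^{3/2}$, on average at least $\mu/4$ buckets per context miss the special exit. Each of them loses at least $\epsilon H'$ in expectation. The average regret is thus at least $\epsilon H'K/4=H'\sqrt{JS'K}/48$.

*(ii)* The first action selects one of two states. The state then stays fixed, except that at step $h_0$ the two states are swapped or not, according to a hidden fair bit common to all buckets. One of the states pays $1$ in each of the last $H'$ steps. Buckets opened by instant $h_0$ choose before the bit is observed, and each loses $H'/2$ on average.

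*(iii)* Let $w=\lfloor H/3\rfloor$ and place a lock on steps $w+1,\dots,2w$. Divide the buckets into *generations* of $w$ consecutive opening instants, and fix the seed.

Under a terminated-bucket policy, no bucket of a generation terminates before the whole generation has left the lock. Under a committed policy, no bucket of a generation enters the lock before the whole generation has been opened. In both cases, the actions that a bucket plays in the lock while it remains good are determined by the trajectories of earlier generations.

Those trajectories do not depend on later generations, and they depend on the secret only through the positions they test. Let $u_j$ be the furthest position tested by generations up to $j$. Given the generations before $j$, the symbols after position $u_{j-1}$ are independent and uniform. A bucket of generation $j$ guesses the next $g$ of them with probability at most $A^{-g}$.

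A union bound over the $K$ buckets gives $u_j\le jg$ for all $j$, with probability at least $3/4$. On this event, no bucket opened in the first
$$N_0=w\lfloor(w-1)/g\rfloor$$
instants tests the last position. The average regret is therefore at least $\frac34nw\min\{N,N_0\}$, and learning requires $N>N_0$.

If $g\le w-1$, then $N_0\ge cH^2/g$ and both claims follow. Otherwise $H^2/g=O(H)$. The regret bound then follows from (ii), and the time bound holds because no bucket tests the last position before instant $2w$. ∎

For a concrete separation, take $N=H^2$ and $n=(SAH)^{11}$. Theorems 3 and 5 show that the minimax regret is $\Theta(nH^2)$, while every policy in either restricted class suffers $\Omega(nH^3/\log(SAH))$. To obtain the gain, a policy must both read open buckets and revise the actions it gives to them.

## 6 Conclusions

We studied persistent rewards in finite Markov models where the agent acts at every step. With polynomially many users per instant, exploration takes little longer than a single episode, and the minimax cost of waiting is of order $nH^2$. Policies that wait for termination or commit on arrival pay a further factor $H$, up to a logarithm. Partial information thus yields a gain of nearly the order $T_{\max}$ that motivated the MAB-PR model, and the gain appears in the waiting term.

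We did not optimize the polynomial factors in Theorem 2 or in the lower-order term of Theorem 3, and we report no experiments. The prices are computed from counts of observed states. Whether comparable guarantees hold with hidden states or function approximation remains open.
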